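\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Leapfrogging over Obstacles:\\ Two-Pursuer Capture in a Polygonal Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the turn-based lion and man game in a polygon with pairwise disjoint polygonal obstacles. All players have full information and equal speed, and capture means colocation. The Leapfrog Theorem of Ames et al.\ says that two pursuers win if the polygon can be grown from a simply connected region by adding simply connected pieces, with each stage projecting onto the previous one.

We extend this theorem to regions that contain obstacles. The initial region may have four obstacles. An added piece may surround two obstacles, provided that it does not surround the previous stage and is attached to it either at no more than four points, or along one arc and at no more than one further point. In particular, two pursuers win in every polygon with at most four obstacles. The new theorem covers polygons that have no leapfrog decomposition in the original sense. It becomes false if five points of attachment are allowed, even with one obstacle per piece.
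\end{abstract}

\section{Introduction}

This paper concerns the \emph{lion and man game} in the plane. An \emph{environment} is a compact connected set $X\subset\mathbb R^2$ that is a finite union of triangles, segments and points. Its \emph{obstacles} are the bounded components of its complement, and $d_X(x,y)$ is the length of a shortest path from $x$ to $y$ in $X$. A \emph{polygon} is an environment whose outer boundary and obstacle boundaries are pairwise disjoint simple closed curves. Our theorems are about polygons, but their sub-environments may have one-dimensional parts.

The pursuers $p_1,p_2,\dots$ pick their starting points, and then the evader $e$ picks his. The two sides take turns, pursuers first. On his turn, a player may move to any point within $d_X$-distance $1$. All positions are known to everyone. The pursuers win if one of them moves onto the evader. We call $X$ \emph{two-pursuer-win} if two pursuers can force this in finitely many turns.

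The game goes back to Rado \cite{littlewood}. One pursuer wins in a simply connected polygon \cite{ikk}, and more generally in a compact CAT(0) space \cite{bc}. Bhadauria, Klein, Isler and Suri \cite{bkis} proved that three pursuers win in every polygon and that two do not always win, as Aigner and Fromme \cite{af} had shown for planar graphs. The standard example requiring three pursuers is a thickened dodecahedron with eleven obstacles. Abrahamsen, Holm, Rotenberg and Wulff-Nilsen \cite{ahrw} describe it in detail and treat the continuous-time game.

The most general sufficient condition that we know for a polygon to be two-pursuer-win is due to Ames, Beveridge, Carlson, Djang, Isler, Ragain and Savage \cite{ames}. A \emph{projection} of $X$ onto $Q\subset X$ is a map $\pi:X\to Q$ that fixes $Q$ pointwise and satisfies $d_Q(\pi(x),\pi(y))\le d_X(x,y)$. Their Leapfrog Theorem states that $P$ is two-pursuer-win if it has sub-environments $Q_0\subset\dots\subset Q_k=P$ such that
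\begin{enumerate}
\item[(L1)] $Q_0$ is simply connected,
\item[(L2)] each $Q_{i+1}$ has a projection onto $Q_i$,
\item[(L3)] every component of $Q_{i+1}\setminus Q_i$ is simply connected.
\end{enumerate}
(A fourth condition in \cite{ames} serves only to bound $k$.) One pursuer guards $Q_i$ while the other chases the evader in the next layer. The chaser works alone, so the layer is not allowed to surround an obstacle.

We relax both (L1) and (L3). Let $S$ be a nonempty closed polygonal subset of an environment $X$. A component $R$ of $X\setminus S$ is a \emph{territory}. It \emph{surrounds} a point or an obstacle that lies inside some simple closed polygonal curve in $R$. It is \emph{proper} if it surrounds no point of $S$. Cutting $X$ open along $S$ turns $R$ into a compact space $R^*$, the completion of $R$ in its own path metric. The components of $R^*\setminus R$ are the \emph{gates} of $R$. They are the places where $R$ is attached to $S$; a point of $S$ that $R$ approaches from two separate sides is counted twice.

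We call a territory \emph{admissible} if it is simply connected, or if both of the following hold:
\begin{itemize}
\item it is proper and surrounds at most two obstacles;
\item its gates are either at most four points, or one arc and at most one point.
\end{itemize}

\begin{theorem}[Extended Leapfrog Theorem]\label{thm:main}
Let $P$ be a polygon with sub-environments $Q_0\subset Q_1\subset\dots\subset Q_k=P$ such that
\begin{enumerate}
\item[(L1$'$)] $Q_0$ has at most four obstacles,
\item[(L2)] each $Q_{i+1}$ has a projection onto $Q_i$,
\item[(L3$'$)] every component of $Q_{i+1}\setminus Q_i$ is admissible.
\end{enumerate}
Then $P$ is two-pursuer-win.
\end{theorem}

The case $k=0$ needs no decomposition at all.

\begin{corollary}\label{cor:four}
Every polygon with at most four obstacles is two-pursuer-win.
\end{corollary}

For one obstacle this is observed in \cite{ames}. We have not found an earlier result covering all polygons with any larger number of obstacles. Point gates may look like a special situation, but they appear in any polygon with an obstacle once its convex corners are trimmed away. The proof of the corollary rests on this.

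To clear an admissible territory, the pursuers exchange roles inside it. While $p_1$ holds all the gates, $p_2$ takes control of a shortest path that leaves $p_1$ with at most one point to defend. From that point, $p_1$ extends his control until he touches every remaining obstacle. This leaves $p_2$ with a single piece of his path to defend, and he can catch the evader without giving it up.

Our second theorem shows that the extension is strict, and that the number of point gates is best possible.

\begin{theorem}\label{thm:examples}\leavevmode
\begin{enumerate}
\item[(a)] Some polygon satisfies the hypotheses of Theorem \ref{thm:main} but has no family of sub-environments satisfying (L1)--(L3).
\item[(b)] Theorem \ref{thm:main} is false if five point gates are allowed in place of four. This is so even when $Q_0$ is convex and every component surrounds at most one obstacle.
\end{enumerate}
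\end{theorem}

Section \ref{sec:lion} recalls lion's strategy, and Section \ref{sec:guard} shows how a pursuer can advance while he guards. Section \ref{sec:two} contains the geometric step for territories with one or two obstacles. We prove Theorem \ref{thm:main} in Section \ref{sec:leap} and Theorem \ref{thm:examples} in Section \ref{sec:examples}. Section \ref{sec:conc} lists what remains open.

\section{Lion's strategy}\label{sec:lion}

We use the following standard facts about compact CAT(0) spaces \cite[Chapters II.1, II.2, II.5, II.11]{bh}. A map is \emph{nonexpansive} if it does not increase distances.
\begin{enumerate}
\item[(C1)] Two points are joined by a unique geodesic $[x,y]$, which varies continuously with $x$ and $y$. Every local geodesic is a geodesic.
\item[(C2)] The distance to a closed convex set is a convex function, and the nearest-point map onto that set is nonexpansive. The squared distance to a point is strictly convex.
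\item[(C3)] Gluing two CAT(0) spaces along a geodesic gives a CAT(0) space.
\item[(C4)] A simply connected finite complex of Euclidean triangles and segments is CAT(0) if no vertex link contains a cycle shorter than $2\pi$.
\end{enumerate}

In \emph{lion's strategy with center $z$}, the pursuer stays on the geodesic from $z$ to the evader and moves as far from $z$ as he can. It was analyzed by Sgall \cite{sgall} in the plane and by Isler, Kannan and Khanna \cite{ikk} in simple polygons. We need the version of Beveridge and Cai.

\begin{lemma}[{\cite[Lemma 2.2]{bc}}]\label{lem:lion}
In a compact CAT(0) space, let $p\in[z,e]$ and $d(e,e')\le1$. Either $d(p,e')\le1$, or there is $p'\in[z,e']$ with $d(p,p')\le1$ and $d(z,p')^2\ge d(z,p)^2+1$. Hence lion's strategy captures the evader in finitely many turns.
\end{lemma}

\section{Projections and guarding}\label{sec:guard}

We begin with the structure of a proper territory $R$. Triangulate $X$ so that $S$ is a subcomplex. Then $R^*$ is the finite complex obtained by closing up the open cells in $R$ and gluing them only along faces that lie in $R$. Near any point of a gate, $R^*$ is a single sector, possibly of angle zero. The natural map $R^*\to X$ is nonexpansive. When we place a pursuer at a point of $R^*$, we mean its image in $X$.

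\begin{lemma}\label{lem:fill}
Let $R$ be a proper territory that surrounds the obstacles $H_1,\dots,H_g$ and no others. Each $\partial H_j$ lies in $R$, and the space $\widehat R$ obtained from $R^*$ by filling in the $H_j$ is CAT(0). In particular, $R^*$ has Euler characteristic $1-g$.
\end{lemma}

\begin{proof}
Take a simple closed polygonal curve in $R$. No point of $S$ lies inside it, and $X$ is connected, so every point of $X$ inside it belongs to $R$. Every other point inside it belongs to some $H_j$. Thus $\partial H_j\subset R$, and $R\cup H_1\cup\dots\cup H_g$ is simply connected. Adding the gates only closes up sectors, which does not change the homotopy type. Every link in $\widehat R$ is a circle of length $2\pi$ or a disjoint union of arcs and points, so (C4) applies. Finally, $\widehat R$ is contractible and each $H_j$ is an open disc.
\end{proof}

By (C1), a shortest path in $R^*$ whose interior misses every $\overline{H_j}$ is a geodesic of $\widehat R$. Conversely, a geodesic of $\widehat R$ that misses the open sets $H_j$ is a shortest path in $R^*$.

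The complex $\widehat R$ is planar and contractible. Walking once around it gives a closed curve $\beta$, its \emph{boundary circuit}. This curve visits every point that is not an interior point of $\widehat R$, and it runs through each gate exactly once. We use the usual consequence of the Jordan curve theorem:
\begin{enumerate}
\item[(J)] If $t_1,t_2,t_3,t_4$ are in cyclic order, then every path in $\widehat R$ from $\beta(t_1)$ to $\beta(t_3)$ meets every path from $\beta(t_2)$ to $\beta(t_4)$.
\end{enumerate}

\begin{definition}
Let the evader be in a territory $R$. A pursuer $p$ \emph{guards} a set $A\subset R^*$ if, after each pursuer turn,
\[
d_X(p,q)\le d_{R^*}(e,q)\qquad\text{for all }q\in A .
\]
He \emph{follows} a nonexpansive map $f:R^*\to X$ if $p=f(e)$ after each pursuer turn.
\end{definition}

A pursuer who follows $f$ guards every point that $f$ fixes. Passing to a smaller territory does not decrease the evader's distances, so guarding and following persist. The next lemma is the standard use of a guard \cite{af,bkis,ames}.

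\begin{lemma}[Guarding Lemma]\label{lem:guard}
Let $A\subset R^*$ be a closed set that contains the gates and not the evader, and suppose that each point of $A$ is guarded by some pursuer. Either the evader's next move follows a path of length at most $1$ in $R\setminus A$, or he is captured in reply.
\end{lemma}

\begin{proof}
Take a shortest path from $e$ to his new position $e'$. If it does not stay in $R\setminus A$, it has a first point $q\in A$. The pursuer $p$ guarding $q$ satisfies
$d_X(p,e')\le d_{R^*}(e,q)+d_X(q,e')\le1$.
\end{proof}

From now on all gates of the evader's territory will be guarded, and we assume that he never makes a move of the second kind. A pursuer who once reaches $f(e)$ can then follow $f$ forever.

Every shortest path $\alpha$, parametrized by arc length on $[0,L]$, is the image of the \emph{path projection} $x\mapsto\alpha(\min\{d(\alpha(0),x),L\})$ \cite{af,bkis}. A pursuer with no other duty can walk to $\alpha$ and catch the projected evader there by Lemma \ref{lem:lion}. The remaining two lemmas of this section concern pursuers who do have another duty.

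\begin{lemma}\label{lem:point}
Let $\varphi:R^*\to C$ be a projection onto a compact CAT(0) subset, and let $z\in C$. A pursuer who guards $z$ can come to follow $\varphi$ in finitely many turns, guarding $z$ throughout.
\end{lemma}

\begin{proof}
He first walks to $z$ at full speed. Until he arrives, his distance from $z$ drops by $1$ per turn and the evader's drops by at most $1$. He then plays lion's strategy in $C$ with center $z$ against $\varphi(e)$. He stays on $[z,\varphi(e)]$, so his distance from $z$ is at most $d_C(\varphi(e),z)\le d_{R^*}(e,z)$.
\end{proof}

Ames et al.\ \cite[Lemma 4.2]{ames} pass from guarding a straight segment to lion's strategy by choosing a distant center. We apply their idea to an arbitrary geodesic by placing the center in an auxiliary rectangle.

\begin{lemma}[Transition Lemma]\label{lem:transition}
Let the evader be in a territory $U$ with $U^*$ a CAT(0) space. Let $\alpha$ be an arc in $X$, with its arc length metric, and let $F$ be a geodesic of $U^*$ that maps isometrically onto a subarc of $\alpha$. Suppose that a pursuer follows a nonexpansive map $f:U^*\to\alpha$ fixing $F$, and that the other pursuer guards all gate points outside $F$. Then the evader can be captured.
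\end{lemma}

\begin{proof}
Let $\rho:U^*\to F$ be the nearest-point map. The pursuer first switches from $f$ to $\rho$. Identify $\alpha$ with an interval. Both maps fix $F$, so every position between $f(e)$ and $\rho(e)$ satisfies the guarding inequalities for $F$. Suppose by symmetry that $f(e)\le p<\rho(e)$. After the evader moves to $e'$ we have $\rho(e')>p-1$. If $\rho(e')\le p+1$, the pursuer moves there. Otherwise he moves to $p+1$, and $f(e')\le p+1<\rho(e')$. The second case can occur only finitely often.

The pursuer now stands at $o=\rho(e)$. Let $a=d(o,e)$, which we may assume is positive, and let $L$ be the length of $F$. Choose $N$ so large that $s=L^2/N$ satisfies
\begin{equation}\label{eq:N}
s<\frac a2\qquad\text{and}\qquad s^2+\Bigl(\frac{N+s}{N+a/2}\Bigr)^2\le1 .
\end{equation}
This is possible because the last left-hand side is $1-a/N+O(N^{-2})$. Glue the rectangle $F\times[0,N]$ to $U^*$ along $F\times\{0\}$. The resulting space $Z$ is CAT(0) by (C3). Collapsing the rectangle onto $F$ is a nonexpansive map $Z\to U^*$ that fixes $U^*$. So the pursuer may play in $Z$ and occupy the image of his position.

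Put $z=(o,N)$. Every path from $z$ to $e$ crosses $F$ and so has length at least $N+a$. Hence $o\in[z,e]$. Also, every point of $F$ is within $\sqrt{N^2+L^2}\le N+s$ of $z$.

Let the evader move to $e'$ with $d(o,e')>1$. Draw a comparison triangle for $z,e,e'$ with vertices $(-N,0)$, $(a,0)$, $(x,y)$, so that $o$ corresponds to the origin. The point $(x,y)$ is within $1$ of $(a,0)$ and, by the CAT(0) inequality, more than $1$ from the origin. Therefore $x>a/2$ and $|y|\le1$. By \eqref{eq:N}, the point with first coordinate $s$ on the side from $(-N,0)$ to $(x,y)$ is within $1$ of the origin. So the pursuer can move to the corresponding point of $[z,e']$, which is at least $N+s$ from $z$.

He continues with lion's strategy with center $z$. After each of his turns, his position $p$ is the point nearest to the evader in the ball of radius $d(z,p)$ about $z$. This ball is convex and contains $F$, so he guards $F$ by (C2). Lemma \ref{lem:lion} gives the capture.
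\end{proof}

\section{Territories with one or two obstacles}\label{sec:two}

Let $R$ be a proper territory, and let $z$ be a point of one of its gates. We call a connected closed polygonal set $T\subset R^*$ a \emph{barrier from $z$} if $z\in T$ and $T$ lies in a compact CAT(0) subset onto which $R^*$ has a projection. By Lemma \ref{lem:point}, a pursuer whose only duty is to guard $z$ can come to guard any such barrier. Every shortest path starting at $z$ is a barrier. We need barriers that touch all the obstacles.

\begin{lemma}\label{lem:one}
Suppose that $R$ surrounds exactly one obstacle $H$, and let $w\in R^*$. Some barrier from $z$ contains $w$ and meets $\overline H$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a shortest path from $z$ to $w$ in $R^*$. If it meets $\overline H$, take $T=\Gamma$. Otherwise $\Gamma$ is a geodesic of $\widehat R$. Let $r$ be its distance from $\overline H$ in $\widehat R$, and let $C$ be its closed $r$-neighborhood there. Then $C$ is convex by (C2), and it misses the open set $H$. The nearest-point map $\widehat R\to C$ restricts to a projection $R^*\to C$. Take $T$ to be the union of $\Gamma$ and a shortest path from $\Gamma$ to $\overline H$.
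\end{proof}

For two obstacles we slide the end of a geodesic along the boundary. A sliding argument is also used for three pursuers in \cite{ahrw}. Here we slide in the filled territory, where geodesics move continuously.

\begin{lemma}\label{lem:two}
Suppose that $R$ surrounds exactly two obstacles $H_1,H_2$. Some barrier from $z$ meets both $\overline{H_1}$ and $\overline{H_2}$.
\end{lemma}

\begin{proof}
We may assume that
\begin{equation}\label{eq:neither}
\text{no shortest path in $R^*$ starting at $z$ meets both $\overline{H_1}$ and $\overline{H_2}$.}
\end{equation}
In particular, these two closures are disjoint. We first find a geodesic that separates them.

Parametrize the boundary circuit on $[0,1]$ with $\beta(0)=\beta(1)=z$, and let $\Gamma_t=[z,\beta(t)]$ in $\widehat R$. Let $\Theta_j$ be the set of $t$ for which $\Gamma_t$ meets $\overline{H_1}\cup\overline{H_2}$ and first does so in $\overline{H_j}$. The sets $\Theta_1,\Theta_2$ are disjoint subsets of $(0,1)$.

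They are nonempty. A shortest path in $R^*$ from $z$ to $\partial H_1$ misses $\overline{H_2}$ by \eqref{eq:neither}, so it is a geodesic of $\widehat R$. If its end is an interior point of $\widehat R$, prolong it in a straight line until it reaches the boundary circuit. The result is some $\Gamma_t$ with $t\in\Theta_1$. The same argument applies to $\Theta_2$.

They are also closed. Suppose that $t\notin\Theta_1$ is a limit of points of $\Theta_1$. By (C1), $\Gamma_t$ meets $\overline{H_1}$, so $t\in\Theta_2$. Consider the part of $\Gamma_t$ up to its first point in $\overline{H_1}$. It meets both closures and misses $H_1$. If it missed $H_2$ as well, it would be a shortest path in $R^*$, contrary to \eqref{eq:neither}. So $\Gamma_t$ enters the open set $H_2$ before it reaches $\overline{H_1}$. By (C1) the same holds for all parameters near $t$, a contradiction. Again the case of $\Theta_2$ is symmetric.

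Choose $t_1\in\Theta_1$ and $t_2\in\Theta_2$. Since intervals are connected, some $t$ between them lies in neither set. Then $\Gamma=\Gamma_t$ misses both closures. Let $U_j$ be the component of $\widehat R\setminus\Gamma$ containing $\overline{H_j}$. By uniqueness of geodesics, $\Gamma_{t_j}$ meets $\Gamma$ only in an initial segment. Its part from $\overline{H_j}$ onward therefore lies in $U_j$, so $\beta(t_j)\in U_j$. Now (J) shows that $U_1\ne U_2$.

Let $r_j$ be the distance from $\Gamma$ to $\overline{H_j}$ in $\widehat R$, and set
\[
C=\Gamma\cup\{x\in U_1:d(x,\Gamma)\le r_1\}\cup\{x\in U_2:d(x,\Gamma)\le r_2\}.
\]
This set is compact and misses $H_1\cup H_2$. A geodesic between two of its points either stays in one $U_j$, or consists of a subpath of $\Gamma$ and at most two end pieces, each in one $U_j$. Since $d(\cdot,\Gamma)$ is convex, the geodesic stays in $C$. Thus $C$ is convex, and the nearest-point map gives a projection $R^*\to C$. Take $T$ to be the union of $\Gamma$ and shortest paths in $\widehat R$ from $\Gamma$ to $\overline{H_1}$ and to $\overline{H_2}$.
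\end{proof}

\section{The extended leapfrog strategy}\label{sec:leap}

We first show how to clear one admissible territory. This gives the step from $Q_i$ to $Q_{i+1}$, and then the result for $Q_0$.

\begin{lemma}[Clearing Lemma]\label{lem:clear}
Let the evader be in an admissible territory $R$, and let $p_1$ follow a nonexpansive map that fixes all its gates. If $R$ is not simply connected and has an arc gate, assume that this arc is a shortest path in $R^*$. Then two pursuers can capture the evader.
\end{lemma}

\begin{proof}
If $R$ is simply connected, then $R^*$ is CAT(0) by Lemma \ref{lem:fill}, and $p_2$ wins by lion's strategy. So let $R$ surround $g\in\{1,2\}$ obstacles.

\medskip\noindent\emph{Step 1: $p_2$ relieves $p_1$ of all gates but one.}
Choose a shortest path $\alpha$ in $R^*$ as follows. If there is an arc gate, let $\alpha$ be that arc. If there are four point gates, let $\alpha$ join the first and third in their order on the boundary circuit. If there are two or three, let it join any two, and if there is one, let $\alpha$ be that point. While $p_1$ guards the gates, $p_2$ comes to follow the path projection onto $\alpha$.

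Unless he is caught, the evader is now confined to a component $R'$ of $R\setminus\alpha$. This is a territory for $S\cup\alpha$. It is proper because $\alpha$ is connected and ends on $S$. Call the gates of $R'$ that lie over $\alpha$ its \emph{$\alpha$-gates}. Each maps isometrically onto a subpath of $\alpha$, possibly a point: it cannot fold around an end of $\alpha$, since the ends lie in gates of $R$. Besides these, $R'$ has at most one gate, which is a point gate of $R$. When $R$ has four gates this follows from (J), and in the other cases it is immediate.

Suppose that the components of $R\setminus\alpha$ surround $g_1,g_2,\dots$ obstacles and have $m_1,m_2,\dots$ $\alpha$-gates. Each $m_j\ge1$, because $R^*$ is connected. Counting Euler characteristics with Lemma \ref{lem:fill} gives $1-g=1+\sum_j(1-g_j-m_j)$, that is,
\begin{equation}\label{eq:euler}
\sum_j(g_j+m_j-1)=g\le2 .
\end{equation}

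\medskip\noindent\emph{Step 2: $p_1$ touches the remaining obstacles.}
If $R'$ has a gate that is not an $\alpha$-gate, call it $z$. Otherwise let $z$ be the first point of some $\alpha$-gate along the boundary circuit of $R'$, and let $p_1$ walk there. In both cases $p_1$ guards $z$ and has no other duty.

If $R'$ surrounds no obstacle, then $p_1$ captures the evader by Lemma \ref{lem:point}, applied to the identity map of $(R')^*$. Otherwise \eqref{eq:euler} leaves two cases.
\begin{itemize}
\item $R'$ surrounds two obstacles and has one $\alpha$-gate. Let $T$ be the barrier from Lemma \ref{lem:two}.
\item $R'$ surrounds one obstacle and has at most two $\alpha$-gates. Follow the boundary circuit from $z$, and let $w$ be the last point of the first $\alpha$-gate encountered. Let $T$ be the barrier containing $w$ from Lemma \ref{lem:one}.
\end{itemize}
By Lemma \ref{lem:point}, $p_1$ comes to guard $T$ while $p_2$ continues to guard $\alpha$. Unless he is caught, the evader is now confined to a component $U$ of $R'\setminus T$. The set $T$ is connected, contains the gate point $z$, and touches every obstacle surrounded by $R'$. So a simple closed curve in $U$ has $T$ and all these obstacles on its outside. Hence $U$ is proper and surrounds no obstacle, and $U^*$ is CAT(0).

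\medskip\noindent\emph{Step 3: $p_2$ captures.}
Removing $T$ breaks the $\alpha$-gates of $R'$ into intervals. Each interval borders a single component of $R'\setminus T$ along its whole length. We claim that at most one of them borders $U$.

Suppose that two do, and take points $x,x'$ in them. A path through $U$ joins $x$ to $x'$ and misses $T$. If the intervals belong to the same gate, let $y\in T$ be a point of that gate between them. If they belong to different gates, let $y=w$. In either case the pairs $\{z,y\}$ and $\{x,x'\}$ alternate on the boundary circuit of $R'$. But $T$ contains a path from $z$ to $y$, which contradicts (J).

If no interval borders $U$, then $p_1$ guards all gates of $U$, and $p_2$ wins by lion's strategy. If one does, let $F$ be its closure in $U^*$. It maps isometrically onto a subpath of the shortest path $\alpha$, so it is a geodesic. The map that $p_2$ follows fixes $F$. All other gate points of $U$ lie over $T$ and are guarded by $p_1$. Lemma \ref{lem:transition} finishes the proof.
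\end{proof}

The next lemma uses the projected evader in the same way as \cite{ames}. For graphs, this use of retractions goes back to Berarducci and Intrigila \cite{bi}.

\begin{lemma}\label{lem:leap}
Let $Q\subset X$ be environments with a projection $\pi:X\to Q$, and suppose that every component of $X\setminus Q$ is admissible. If $Q$ is two-pursuer-win, then so is $X$.
\end{lemma}

\begin{proof}
The pursuers play in $Q$ against $\pi(e)$ until one of them, say $p_1$, catches it. From then on $p_1$ follows $\pi$. If the real evader is still free, he is in a component $R$ of $X\setminus Q$, and $\pi$ fixes its gates.

It remains to check that an arc gate $F$ is a shortest path in $R^*$. A straight segment in $X$ with both ends in $Q$ must lie in $Q$, since its image under $\pi$ has the same ends and is no longer. If the angle of $R^*$ at an interior point of $F$ were less than $\pi$, a short segment across that angle would violate this. So $F$ is a local geodesic of $\widehat R$, and hence a shortest path in $R^*$. Now apply Lemma \ref{lem:clear}.
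\end{proof}

We turn to the initial region. A \emph{corner} of a complex is a point near which the complex is a single sector of angle less than $\pi$. The free end of a segment counts as a corner of angle zero.

\begin{lemma}\label{lem:trim}
Every environment $Q$ has a projection onto a sub-environment $X$ with no corners and the same number of obstacles, such that $Q$ is two-pursuer-win whenever $X$ is.
\end{lemma}

\begin{proof}
Let $V$ be the vertex set of a triangulation of $Q$. We remove corners one at a time, keeping the boundary a union of noncrossing segments with ends in $V$. Let $v$ be a corner. If its angle is zero, delete the half-open segment from $v$ to the next point of $V$, and project it to that point.

Otherwise let $u,w$ be the next points of $V$ on the two edges at $v$. Take the convex hull of the points of $V\setminus\{v\}$ in the triangle $uvw$, and let $\gamma$ be its boundary chain from $u$ to $w$ facing $v$. No boundary segment enters the simple polygon $E$ bounded by $\gamma$, $uv$ and $vw$. So $E$ lies in the environment and is attached to the rest only along $\gamma$. The chain $\gamma$ is a geodesic of $E$. Delete $E\setminus\gamma$, and extend the path projection $E\to\gamma$ by the identity.

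Each step gives a projection, preserves the number of obstacles, and deletes one simply connected territory, so Lemma \ref{lem:leap} applies to it. There are finitely many environments with vertices in $V$, so the process stops.
\end{proof}

\begin{lemma}\label{lem:corner}
Let $Z$ be a finite CAT(0) complex whose links are as in the proof of Lemma \ref{lem:fill}, and let $\sigma\ne Z$ be a geodesic or a point. Then $Z$ has a corner outside $\sigma$.
\end{lemma}

\begin{proof}
Among the points farthest from $\sigma$, choose $y$ farthest from some fixed point. Suppose that $y$ is the midpoint of a nontrivial geodesic. By (C2), both ends are also farthest from $\sigma$, and one of them is farther than $y$ from the fixed point. This is a contradiction. So the link of $y$ is connected and has diameter less than $\pi$, which makes $y$ a corner.
\end{proof}

In the next proof one pursuer holds two points by guarding a shortest path between them, as in the treewidth bound of Joret, Kami\'nski and Theis \cite{jkt} for graphs.

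\begin{lemma}\label{lem:four}
If a polygon $P$ has a projection onto an environment $Q$ with at most four obstacles, then $Q$ is two-pursuer-win.
\end{lemma}

\begin{proof}
Take $X\subset Q$ from Lemma \ref{lem:trim}. It suffices to win in $X$, and by Lemma \ref{lem:lion} we may assume that $X$ has an obstacle.

Near each of its points, $X$ consists of at most two sectors. Indeed, $P$ projects onto $X$, so $X$ contains every segment of $P$ whose ends are in $X$. A gap between consecutive sectors of $X$ that lies in $P$ therefore has angle at least $\pi$. Since $P$ is locally a disc or a single sector of angle less than $2\pi$, there is no room for three sectors.

Let $O$ be the unbounded component of the complement of $X$. By Lemma \ref{lem:corner}, the filled environment $\mathbb R^2\setminus O$ has a corner $x_1$. It is not a corner of $X$, so it lies on the boundary of an obstacle $H_1$, as well as on $\partial O$. The set $O\cup\{x_1\}\cup H_1$ is connected and unbounded. Hence every component of $X\setminus\{x_1\}$ is proper, and none surrounds $H_1$. If none surrounds three obstacles, put $x_2=x_1$.

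Otherwise some component $R$ surrounds all three other obstacles. It has at most two gates. Let $\sigma$ be a geodesic of $\widehat R$ containing them, and let $x_2$ be a corner of $\widehat R$ outside $\sigma$. Then $x_2\in R$. Since $x_2$ is not a corner of $X$, it lies on the boundary of an obstacle $H_2$ surrounded by $R$. Since it is not an interior point of $\widehat R$, it also lies on $\partial O$ or $\partial H_1$. So $O\cup\{x_1\}\cup H_1\cup\{x_2\}\cup H_2$ is connected and unbounded.

In both cases, every component of $X\setminus\{x_1,x_2\}$ is proper, surrounds at most two obstacles, and has at most four gates, all of them points. Pursuer $p_1$ comes to follow the path projection onto a shortest path from $x_1$ to $x_2$ in $X$. This map fixes $x_1$ and $x_2$, so Lemma \ref{lem:clear} applies with $S=\{x_1,x_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Composing the maps in (L2) gives a projection $P\to Q_0$. So $Q_0$ is two-pursuer-win by Lemma \ref{lem:four}. Lemma \ref{lem:leap} carries this from each $Q_i$ to $Q_{i+1}$.
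\end{proof}

Only Lemma \ref{lem:four} uses the assumption that $P$ is a polygon. When $Q_0$ is simply connected, the conclusion holds for every environment $P$, including those whose obstacles touch.

\section{Examples with four and five gates}\label{sec:examples}

Both parts of Theorem \ref{thm:examples} come from one construction, with a parameter $m\in\{4,5\}$. It has a convex room and $m+1$ small rings, each joined to the room by $m$ spokes. Each spoke is the best way from its ring to one of the other rings. We build it from triangular junctions and zigzag corridors, as in the dodecahedral example of \cite{ahrw}.

Take distinct points $c_0,\dots,c_m$ on the unit circle. For $a\ne b$, let $s_{ab}$ be the cosine of the angle between $c_b-c_a$ and the counterclockwise tangent at $c_a$. For fixed $a$ these numbers are distinct. Given a small $\eta>0$, let $k_{ab}$ be the point of the circle at signed arc length $\eta s_{ab}$ from $c_a$, and put $\ell_{ab}=1+\eta s_{ab}^2/2$. Since
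\[
|k_{ai}-k_{bj}|=|c_a-c_b|-\eta s_{ai}s_{ab}-\eta s_{bj}s_{ba}+O(\eta^2),
\]
we have
\begin{equation}\label{eq:focus}
\ell_{ai}+|k_{ai}-k_{bj}|+\ell_{bj}
=M_{ab}+\frac\eta2\bigl((s_{ai}-s_{ab})^2+(s_{bj}-s_{ba})^2\bigr)+O(\eta^2),
\end{equation}
where $M_{ab}$ does not depend on $i,j$. Fix $\eta$ so small that the left side is minimized only at $(i,j)=(b,a)$, for all $a\ne b$. Then fix $0<\delta<1/10$ so that every other pair $(i,j)$ exceeds the minimum by at least $20\delta$. Finally, take $0<\varepsilon<\delta/100$.

The \emph{room} $K$ is the convex hull of the points $k_{ab}$. Outside $K$ and near $c_a$, place $m$ triangles $u_{ab}$, $b\ne a$, of diameter at most $\varepsilon$. Join them in a cycle, in the order of the points $k_{ab}$, by polygonal arcs of length $\delta$. This is \emph{ring $a$}. It uses two vertices of each triangle, and we place the third vertex $y_{ab}$ on the outside of the ring. Join $y_{ab}$ to $k_{ab}$ by a polygonal arc of length $\ell_{ab}$, a \emph{spoke}.

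We call all these arcs \emph{corridors}. Draw them disjoint, and let each leave its triangle or room along the prolongation of a side. They can be drawn shorter than required and then lengthened by zigzags. Let $X_m$ be the resulting environment. The Euclidean nearest-point map is a projection $X_m\to K$. Each component of $X_m\setminus K$ is proper, surrounds one obstacle, and has $m$ point gates.

We now thicken $X_m$ to a polygon. Take each component of its complement, and cut the boundary of that component at the vertices where its angle is less than $\pi$. Along each resulting arc, add a thin polygonal strip inside the component, tapering to the two ends of the arc. At every point of a corridor, including its ends, at least one side has angle at least $\pi$, and a strip fills that side. So the union $P_m$ is a polygon.

The base arc of a strip is a geodesic of that strip. The path projections onto the base arcs therefore combine to a projection $P_m\to X_m$, and shortest paths of $P_m$ between points of $X_m$ stay in $X_m$. The components of $P_m\setminus X_m$ are simply connected. We use the family
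\[
K\subset X_m\subset P_m .
\]
All these properties survive rescaling.

\subsection{Four gates}

\begin{proof}[Proof of Theorem \ref{thm:examples}(a)]
The family $K\subset X_4\subset P_4$ satisfies the hypotheses of Theorem \ref{thm:main}. Suppose that some family $Q_0\subset\dots\subset Q_k=P_4$ satisfies (L1)--(L3).

Consecutive points $y_{ab}$ on ring $a$ are joined by a unique shortest path, made of one corridor and two triangle sides. These four paths form a closed curve $Z_a$ of length less than $5\delta$ that encloses an obstacle of $P_4$. We show by downward induction that every $Q_i$ contains every $Z_a$.

Suppose that $Q_{i+1}$ does. By (L3), no $Z_a$ lies in a component of $Q_{i+1}\setminus Q_i$, so $Q_i$ meets each $Z_a$. Since $P_4$ projects onto $Q_i$, any two points of $Q_i$ are joined within $Q_i$ by a shortest path of $P_4$. By the choice of $\delta$ after \eqref{eq:focus}, every shortest path between a point of $Z_a$ and a point of $Z_b$ passes through $y_{ab}$. So $Q_i$ contains all the points $y_{ab}$, and hence all the curves $Z_a$.

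Thus $Q_0$ contains a curve that is not contractible in $P_4$, contrary to (L1).
\end{proof}

\subsection{Five gates}

The evader's strategy adapts the argument of Aigner and Fromme \cite{af} for graphs of girth five: he has three ways to go, and each pursuer blocks at most one.

\begin{proof}[Proof of Theorem \ref{thm:examples}(b)]
We show that the evader escapes two pursuers in $X_5$ when the step length is $\varepsilon$. He then escapes in $P_5$ by staying in $X_5$ and playing against the projections of the pursuers. Rescaling by $1/\varepsilon$ gives the required polygon.

The \emph{neighbors} of a triangle $u=u_{ab}$ are the two adjacent triangles on its ring and the triangle $u_{ba}$. The \emph{route} from $u$ to a neighbor $v$ is the shortest path between the two triangles. It is a ring corridor, or two spokes and a chord of $K$. Write $d(u,v)$ for its length. Two facts hold.
\begin{enumerate}
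\item[(A)] A path that joins distinct neighbors $v,v'$ of $u$ and avoids $u$ has length at least $d(u,v)+d(u,v')+\delta$.
\item[(B)] A path from $u$ to a neighbor $v$ of length less than $d(u,v)+\delta$ first reaches $v$ through the last corridor of the route.
\end{enumerate}
For (A), a path between the two ring neighbors must use three ring corridors or a spoke. A path from a ring neighbor to $u_{ba}$ must leave ring $a$ by a spoke other than the one at $u$, which costs an extra $20\delta$. For (B), any other path to a ring neighbor has length at least $4\delta$, and any other path to $u_{ba}$ enters ring $b$ by a different spoke.

Call a position \emph{safe at $u$} if the following hold. It is the evader's turn, and he is in a corridor attached to $u$, within $\varepsilon$ of $u$. Each pursuer is either at least $\delta/10$ from $u$, or is in the same corridor and strictly farther from $u$ than the evader. The evader can start in a safe position by choosing a ring far from both pursuers.

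In a safe position, say that a pursuer \emph{blocks} a neighbor $v$ if he has a path to $v$ that avoids $u$ and is shorter than $d(u,v)+\delta/2$. By (A), each pursuer blocks at most one neighbor. Let $v$ be unblocked, and let $y$ be the vertex of $v$ at which the route ends. Then $d(e,y)\le d(u,v)+2\varepsilon$.

We claim that $d(p,y)>d(e,y)$ for each pursuer $p$. A path from $p$ to $y$ that avoids $u$ has length at least $d(u,v)+\delta/2$. A path through $e$ is longer than $d(e,y)$. Any other path needs length at least $\delta/10$ to reach $u$, and at least $d(u,v)$ after that. This proves the claim.

The evader runs at full speed along a shortest path toward $y$ until his distance from $y$ lies in $(0,\varepsilon]$. The inequality $d(p,y)>d(e,y)$ holds after every pursuer turn, so he is not caught, and no pursuer passes through $y$.

Consider the position after the pursuers' last reply, and suppose that some pursuer is less than $\delta/10$ from $v$. Extend his track during the run by a shortest path to $v$. The total length is less than $d(u,v)+\delta/2$. He did not block $v$, so this path meets $u$ before it first meets $v$. By (B), it first meets $v$ at $y$. He has not yet passed through $y$, so the added shortest path ends at $y$. Thus he is in the evader's corridor, and he is farther from $v$ than the evader. The position is safe at $v$, and the evader can repeat this forever.
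\end{proof}

\section{Conclusion}\label{sec:conc}

We have extended the leapfrog strategy to pieces that surround obstacles, and shown that four is the exact number of point gates that such pieces may be allowed. We do not know whether the bounds on the numbers of obstacles in Theorem \ref{thm:main} are best possible. By Corollary \ref{cor:four} and the dodecahedral example, the smallest number of obstacles in a polygon that requires three pursuers lies between five and eleven. Determining it is the main question left open.

Two smaller questions concern the method. Can a piece with one obstacle be allowed two arc gates? And how long does capture take? Our proof gives no uniform time bound, because the center in Lemma \ref{lem:transition} recedes as the evader approaches the guarded path.

\end{document}
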